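# The exact cost of trait-specific thresholding in multivariate Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multi-trait fine mapping uses one posterior distribution to decide both whether a variant matters and which traits it affects. For independent traits, the spike-and-slab posterior median with a product prior thresholds each z-score separately. We ask whether any prior can match separate thresholding when the traits are correlated. None can, and we determine the loss exactly. Suppose an unaffected trait may be selected with probability at most $\alpha$, whatever the other effects are, and let $t=\Phi^{-1}(1-\alpha)\to\infty$. Then, under every prior, the posterior collapses to zero for z-scores inside $tK$, where $K$ is a convex body determined by the correlation matrix $\Sigma$. An explicit spike-and-slab prior detects everything outside $tK$. Compared with a z-test, detecting an effect on trait $k$ alone takes at least $(\sum_j|\Sigma_{jk}|)^2$ times as many samples. The factor is exact under positive equicorrelation, where the optimal slab is a clustered lasso. Under autoregressive correlation above $1/2$, the cost is exponential in the number of traits.

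## 1. Introduction

The posterior median under a spike-and-slab prior is attractive because it selects as well as estimates. In the normal means problem it is a thresholding rule (Johnstone and Silverman, 2004). The same holds for groups of coefficients, with one response (Xu and Ghosh, 2015) or several (Liquet et al., 2017). Canida et al. (2022) added an indicator for each variant-trait pair, so that a variant can affect only some of several correlated traits. They state that, under an orthogonal design, the posterior median of each coefficient is a soft-thresholded version of its own least squares estimate.

This property would give a useful guarantee: a trait with a small z-score would never be selected, whatever the variant does to the other traits. However, the stated formula omits the residual correlation, and the guarantee can fail completely. With the correlation matrix used in their simulations, a variant affecting five of six traits can be assigned to the sixth trait alone, with posterior probability tending to one. This raises a question. *Can a better prior restore the guarantee, and how much power must it give up?*

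We answer the question for all priors and all positive definite correlation matrices. (1) We construct a convex body on which every posterior with the guarantee is blind. (2) We construct a prior whose blind region is asymptotically that body. (3) We bound the body below by the absolute row sums of the correlation matrix, compute it under equicorrelation, and show that it can be exponentially large for well-conditioned matrices. The closest earlier result we know is qualitative: for positively equicorrelated one-sided tests, separate thresholding is not a Bayes rule (Cohen and Sackrowitz, 2004, 2005).

Section 2 reviews the model. Section 3 states the main theorems, and Section 4 compares them with related work. Section 5 gives examples and Section 6 discusses limitations. All proofs are in the Supplement.

## 2. Review of response-specific selection

Consider the regression $\mathbf Y=\mathbf{XB}+\boldsymbol\epsilon$ with $q$ traits and independent $N_q(0,\Sigma)$ error rows. As in the theory of Canida et al. (2022), $q$ is fixed and $\Sigma$ is known and positive definite. We scale the traits so that $\Sigma$ is a correlation matrix. For one variant with $\mathbf X^T\mathbf X=n$, the vector of z-scores is sufficient:

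$$y=\sqrt n\,\hat\beta^{LS}\sim N_q(\theta,\Sigma),\qquad \theta=\sqrt n\,\beta .$$

Several variants are covered by Remark 2 below. We write $\mathbb P_\theta$ for the sampling law and $\vartheta$ for the parameter under a prior $\Pi$. The trait-specific and omnibus posterior inclusion probabilities, and the local false sign rate (Stephens, 2017), are

$$\mathrm{PIP}_k(y)=\Pi(\vartheta_k\ne0\mid y),\qquad \mathrm{PIP}(y)=\Pi(\vartheta\neq0\mid y),$$

$$\mathrm{lfsr}_k(y)=\min\{\Pi(\vartheta_k\ge0\mid y),\ \Pi(\vartheta_k\le0\mid y)\}.$$

The prior of Canida et al. sets $\vartheta=z\odot b$, where $b\sim N_q(0,g\Sigma)$ and $g=ns^2$. The indicator vector $z$ is independent of $b$, and each value in $\{0,1\}^q$ has a fixed positive probability. Let $R_k$ be the multiple correlation of trait $k$ with the other traits.

**Proposition 2.1 (Selection of an unaffected trait).** *Use this prior, with $q\ge2$ and $g\to\infty$.*

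*(a) If $(q-1)R_k^2<1$, then for every fixed $M$, $\mathrm{PIP}_k\to0$ in probability, uniformly over $\theta_k=0$ and $\max_j|\theta_j|\le M\sqrt g$.*

*(b) Suppose all correlations equal $\rho>0$ and $(q-1)R_k^2>1$, that is, $(q-1)^2\rho^2>1+(q-2)\rho$. There is $c>0$ such that, if $\theta_k=0$ and $\theta_j=c\sqrt{\log g}$ for $j\ne k$, the posterior probability that $\vartheta$ has support exactly $\{k\}$ tends to one in probability.*

For $q=6$ the critical correlation is about $0.295$. The simulations of Canida et al. use $\rho=0.66$, where $c=1$ works. The marginal posterior of $\vartheta_k$ is therefore not a function of $y_k$ alone. This does not contradict selection consistency at a fixed $\beta$. The failure occurs for effects on the scale of the significance threshold.

## 3. The detection region of an arbitrary prior

### 3.1 Selection rules and their level

Fix $\kappa\in(0,1)$ and either of two rules: select trait $k$ when $\mathrm{lfsr}_k<\kappa$, or select it when $\mathrm{PIP}_k>1-\kappa$. The first rule with $\kappa=1/2$ selects the traits for which zero is not a posterior median. Every trait selected by the first rule is also selected by the second.

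Let $\alpha_n\to0$ and $t_n=\Phi^{-1}(1-\alpha_n)$. A sequence of priors $\Pi_n$ on $\mathbb R^q$ has **level $\alpha_n$** if, for all large $n$,

$$\sup_{\theta:\,\theta_k=0}\mathbb P_\theta(\text{trait }k\text{ is selected})\le\alpha_n,\qquad k=1,\dots,q. \tag{3.1}$$

It is **null consistent** if $\mathrm{PIP}(y)\to0$ in $\mathbb P_0$-probability. This holds whenever $\Pi_n(\vartheta=0)\to1$, because under $\mathbb P_0$ the expected posterior odds of $\vartheta\neq0$ equal the prior odds.

Our benchmark is the collection of two-sided z-tests. These satisfy (3.1) and detect trait $k$ once $|\theta_k|\ge(1+\delta)t_n$, for any fixed $\delta>0$.

### 3.2 A region where every posterior is blind

Put $v_k=\Sigma e_k$, where $e_k$ is the $k$th coordinate vector. For $|c|\le1$ define the *reset*

$$T_{k,c}\,x=x+(c-x_k)v_k .$$

It sets coordinate $k$ to $c$ and moves the other coordinates along their regression lines. Let $\mathcal O$ be the set of points reachable from $0$ by finitely many resets, and let

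$$K=\text{the closed convex hull of }\mathcal O .$$

The set $K$ is compact and symmetric. It contains the cube $[-1,1]^q$, and equals it when $\Sigma=I$.

**Theorem 3.1 (Lower bound for all priors).** *Let $\Pi_n$ be any sequence of priors of level $\alpha_n$, and fix $\delta\in(0,1)$.*

*(a) There is $C<\infty$ such that, for all large $n$ and all $k$,*

$$\sup_{y\in(1-\delta)t_nK}\ \mathbb E\big[e^{\delta t_n|\vartheta_k|/2}\mid y\big]\le C .$$

*In particular, all posterior medians and means are $O(1/t_n)$, uniformly on $(1-\delta)t_nK$.*

*(b) If the sequence is also null consistent, then*

$$\sup_{y\in(1-\delta)t_nK}\mathrm{PIP}(y)\to0 .$$

Part (b) says that the variant itself is missed, and not only its traits.

### 3.3 A prior that attains the bound

Define the norm $h(u)=\max_{x\in K}x^T\Sigma^{-1}u$ and the constants

$$a_k=\max_{x\in K}x_k,\qquad b_k=\max\{b:\ be_k\in K\}.$$

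Put $\lambda_n=t_n^{1/(q+1)}$ and $\tau_n=t_n(1+2\lambda_n^{-1/2})$. Summing over the set $N\subseteq[q]=\{1,\dots,q\}$ of unaffected traits, define the proper spike-and-slab prior

$$\Pi_n^*(d\vartheta)\ \propto\ \sum_{N}\exp\big(\lambda_n^{|N|+1}\big)\,e^{-\tau_nh(\vartheta)}\,\delta_0(d\vartheta_N)\,d\vartheta_{N^c}. \tag{3.2}$$

**Theorem 3.2 (Attainment).** *The sequence $\Pi_n^*$ is null consistent and has level $\alpha_n$ for both rules and every fixed $\kappa$. For every $\delta>0$,*

$$\sup_{y\notin(1+\delta)t_nK}\ \min_k\mathrm{lfsr}_k(y)\to0,\qquad \sup_{y:\,|y_k|\ge(1+\delta)a_kt_n}\mathrm{lfsr}_k(y)\to0\quad\text{for each }k.$$

Since $y=\theta+O_P(1)$, both theorems also hold in probability when the conditions are placed on $\theta$. Among null consistent priors of level $\alpha_n$, they give three sharp first-order boundaries, all attained by the same prior:

- The variant is detectable outside $t_nK$ and undetectable inside it.
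- An effect on trait $k$ alone is detectable above $b_kt_n$ and undetectable below it.
- Trait $k$ can be detected regardless of the other effects when $|\theta_k|$ is above $a_kt_n$, and no smaller constant suffices.

Because $\theta=\sqrt n\beta$, the corresponding sample sizes are $b_k^2$ and $a_k^2$ times those of a z-test at the same level.

### 3.4 The size of the loss

**Theorem 3.3 (Row-sum bound).** *Let $r_k=\sum_{j=1}^q|\Sigma_{jk}|$. For every $\Sigma$,*

$$b_k\ge r_k,\qquad b_k+r_k-1\ \le\ a_k\ \le\ \frac{q}{\sqrt{\det\Sigma}} .$$

*If $\bar r=\max_kr_k<2$, then also $a_k\le r_k/(2-\bar r)$.*

Thus a null consistent posterior can match the separate z-tests to first order **if and only if $\Sigma=I$**. Every correlation adds to the lower bound, whatever its sign.

**REMARKS:**

1. Theorem 3.1 assumes nothing about the form of the prior. Hierarchical, heavy-tailed, nonlocal and annotation-based priors are all included.

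2. For $p$ variants with $\mathbf X^T\mathbf X/n$ fixed and invertible, the stacked z-scores have correlation matrix $\Lambda\otimes\Sigma$, where $\Lambda$ is the correlation matrix of $(\mathbf X^T\mathbf X)^{-1}$. The three theorems apply in dimension $pq$, including to priors that group variants. The row sums of $\Lambda$ and $\Sigma$ multiply, so linkage disequilibrium compounds the lower bound.

3. The lower bound uses (3.1) only for $\theta\in t_nK$. It is not caused by arbitrarily large effects.

4. The cutoff $\kappa$ is fixed, so posterior probabilities are taken at face value. A flat prior with the vanishing lfsr cutoff $\alpha_n/2$ simply reproduces the z-tests.

## 4. Other related results

- **Decision theory for multiple endpoints.** For one-sided hypotheses, Cohen and Sackrowitz (2005) show that separate thresholding is proper Bayes under independence. They recall from their 2004 paper that it cannot be Bayes under positive equicorrelation. They nevertheless prove it admissible, using weights on effects that shrink to zero. That is compatible with Theorem 3.1(a), and is why we state (a) and (b) separately. Their results do not quantify the loss of power. The use of lines parallel to $\Sigma e_k$ comes from this literature and goes back to Matthes and Truax (1967).

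- **Bayesian selection under dependence.** Chang and Berger (2016) obtain strong frequentist properties under equicorrelation when at most one mean is nonzero. Condition (3.1) allows pleiotropy, which their model excludes. Barbieri et al. (2021) study prediction by the median probability model with correlated variables. Ghosh and Chakrabarti (2026) study prior-averaged testing risk under one-factor dependence. The general warning that oracle properties are not uniform is due to Leeb and Pötscher (2008).

- **Products of projections.** Resets are orthogonal projections in the Mahalanobis metric. Boundedness of their orbits is due to Aharoni et al. (1984), with extensions by Meshulam (1996) and Bauschke and Tung (2026). Closely related invariant convex sets appear in Dupuis and Ishii's (1991) work on the Skorokhod problem. We claim no novelty for the existence of such a set. Our contribution is to identify it as the optimal detection boundary over all priors and to evaluate that boundary.

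## 5. Examples

**Theorem 5.1 (Equicorrelated traits).** *If all correlations equal $\rho\in[0,1)$, then*

$$h(u)=\sum_k|u_k|+\frac{\rho}{1-\rho}\sum_{j<k}|u_j-u_k|, \tag{5.1}$$

$$b_k=1+(q-1)\rho,\qquad a_k=1+2(q-1)\rho .$$

The norm (5.1) is the clustered lasso penalty of She (2010). Here it arises from error control, with no assumption that effects are similar, and its fusion weight is determined by $\rho$.

**Theorem 5.2 (Autoregressive traits).** *If $\Sigma_{jk}=\rho^{|j-k|}$ with $\rho\in(0,1)$, then*

$$b_q\ge1+\rho\sum_{i=0}^{q-2}(2\rho)^i,\qquad \sum_{i=0}^{q-1}(2\rho)^i\le a_q\le q(1-\rho^2)^{-(q-1)/2}.$$

*The sample size factor $b_q^2$ therefore grows exponentially in $q$ when $\rho>1/2$, and equals $2^{q+O(\log q)}$ when $\rho=1/\sqrt2$. When $\rho<1/3$, we have $b_k\le a_k\le(1+\rho)/(1-3\rho)$ for all $k$ and $q$.*

These matrices have condition number at most $(1+\rho)^2/(1-\rho)^2$ for every $q$, so the exponential cost does not come from ill-conditioning. Table 1 evaluates the formulas.

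| Correlation | $q$ | $b_q$ | $a_q$ | Sample size factor $b_q^2$ |
|---|---|---|---|---|
| Equal | 2 | 1.66 | 2.32 | 2.8 |
| Equal | 6 | 4.30 | 7.60 | 18.5 |
| Equal | 20 | 13.54 | 26.08 | 183.3 |
| AR(1) | 6 | ≥ 7.2 | ≥ 13.4 | ≥ 51 |
| AR(1) | 20 | ≥ 401 | ≥ 802 | ≥ 160,000 |

*Table 1. Limiting constants for the best possible prior at $\rho=0.66$. The second row is the trait correlation simulated by Canida et al. (2022).*

## 6. Discussion

Joint modelling can gain power by using traits judged to be unaffected to remove noise from the others. That judgment can be wrong, as in Proposition 2.1. Our theorems show that a prior which guards uniformly against this error loses the gain and ends up behind separate testing. An analyst who needs (3.1) should therefore consider testing the traits directly. Criteria that average over a trusted prior are different and are not subject to our bound.

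The theorems are first-order statements as $\alpha_n\to0$, with $q$ and $\Sigma$ fixed. Convergence may be slow, especially for large $q$, so Table 1 is not a finite-sample power calculation. We have not treated unknown $\Sigma$ or priors estimated from the same data. We also leave open the exact autoregressive correlation, between $1/3$ and $1/2$, at which the cost becomes unbounded in $q$.

---

# Supplementary Material

## S1. Basic properties of $K$

Write $\langle x,u\rangle=x^T\Sigma^{-1}u$ and $\|x\|^2=\langle x,x\rangle$. Then $\langle x,v_k\rangle=x_k$ and $\|v_k\|=1$, so $|x_k|\le\|x\|$. The map $P_kx=x-x_kv_k$ is the orthogonal projection onto $\{x_k=0\}$, and $T_{k,c}x=P_kx+cv_k$. The law $N_q(0,\Sigma)$ is standard Gaussian for this inner product.

For $N\subseteq[q]$ let $W_N=\mathrm{span}\{v_j:j\in N\}$. The squared norm of the projection of $x$ onto $W_N$ is $Q_N(x)=x_N^T\Sigma_{NN}^{-1}x_N$, with $Q_\emptyset=0$. For $k\notin N$ put $\mu=\Sigma_{kN}\Sigma_{NN}^{-1}x_N$ and $R^2=\Sigma_{kN}\Sigma_{NN}^{-1}\Sigma_{Nk}\le R_k^2$. The Schur complement formula and Cauchy–Schwarz give

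$$Q_{N\cup\{k\}}(x)=Q_N(x)+\frac{(x_k-\mu)^2}{1-R^2},\qquad |\mu|\le R\sqrt{Q_N(x)} . \tag{S.1}$$

Adjoining $k$ to $N$ multiplies $\det\Sigma_{NN}$ by $1-R^2$.

We also use the standard fact that repeated cycling through the projections $P_j$, $j\in N$, converges to the projection onto $W_N^\perp$. Indeed, one cycle fixes $W_N^\perp$ and strictly shortens every nonzero vector of the invariant subspace $W_N$.

**Lemma S1.** *The set $K$ is symmetric, invariant under resets, and contains $[-1,1]^q$. Every $x\in K$ satisfies $\|x\|\le q/\sqrt{\det\Sigma}$. The norm $h$ is the smallest nonnegative function satisfying*

$$h(u)\ge|u_k|+h(P_ku)\qquad\text{for all }u\text{ and }k. \tag{S.2}$$

*Proof.* Resets are affine and $-T_{k,c}x=T_{k,-c}(-x)$, which gives invariance and symmetry. For $c\in[-1,1]^q$ we have $T_{k,c_k}x-c=P_k(x-c)$. Cycling through these resets therefore converges to $c$, so $c\in K$.

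For the norm bound, set $d_N=|N|/\sqrt{\det\Sigma_{NN}}$ and $d_\emptyset=0$. Let $D$ be the set of $x$ for which $N=[q]$ minimizes $Q_N(x)-d_N^2$. Since $d_N$ increases with $N$, we have $0\in D$.

Let $x\in D$ and $x'=T_{k,c}x$, and let $N$ be a minimizer for $x'$. Comparison with $\emptyset$ gives $Q_N(x')\le d_N^2$. If $k\notin N$, then (S.1) and $|x_k'|\le1$ give

$$Q_{N\cup\{k\}}(x')-Q_N(x')\le\frac{(1+Rd_N)^2}{1-R^2}\le\frac{(1+d_N)^2}{1-R^2}-d_N^2\le d_{N\cup\{k\}}^2-d_N^2 .$$

The last step uses $\det\Sigma_{NN}\le1$. So we may choose the minimizer $N$ to contain $k$. Then $Q_{[q]}-Q_N$, the squared distance to $W_N$, is the same at $x$ and $x'$, and hence $x'\in D$. It follows that $\mathcal O\subseteq D$. Comparing $[q]$ with $\emptyset$ gives $\|x\|\le d_{[q]}$ on $\mathcal O$, and thus on $K$.

Finally, $\langle T_{k,c}x,u\rangle=\langle x,P_ku\rangle+cu_k$. With the invariance of $K$, this proves (S.2). If $\tilde h\ge0$ also satisfies (S.2), the same identity and induction on the number of resets give $\langle x,u\rangle\le\tilde h(u)$ for all $x\in\mathcal O$ and all $u$. Hence $h\le\tilde h$. ∎

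Note also that $\pm v_k=T_{k,\pm1}0\in K$.

## S2. Proof of Proposition 2.1

Condition on the set of unaffected traits being $N$, and put $S=N^c$. Marginally, $y_N\sim N(0,\Sigma_{NN})$. Given $y_N$, the vector $y_S$ is normal with mean $\Sigma_{SN}\Sigma_{NN}^{-1}y_N$ and covariance $g\Sigma_{SS}+\Sigma_{SS}-\Sigma_{SN}\Sigma_{NN}^{-1}\Sigma_{NS}$. Therefore

$$-2\log p(y\mid N)=Q_N(y)+(q-|N|)\log g+O(1+\|y\|^2/g).$$

In both parts the remainder is $O_P(1)$, uniformly in $\theta$. Put $x=y/\sqrt{\log g}$ and $F_N=Q_N(x)-|N|$. The posterior odds of $N$ against $N'$ are then $g^{-(F_N-F_{N'})/2}e^{O_P(1)}$.

(a) Since $(q-2)R_k^2<1-R_k^2$, we can choose $\epsilon\in(0,1)$ with

$$\frac{\big(\epsilon+R_k\sqrt{q-2+2\epsilon}\big)^2}{1-R_k^2}\le1-\epsilon .$$

With probability tending to one, $|x_k|\le\epsilon$. Let $k\notin N$. Either $F_N\ge F_{\{k\}}+\epsilon$, or $Q_N(x)\le q-2+2\epsilon$. In the second case, (S.1) gives $F_N\ge F_{N\cup\{k\}}+\epsilon$. In either case the posterior probability of $N$ is $O_P(g^{-\epsilon/2})$.

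(b) Put $d=q-1$ and $N=[q]\setminus\{k\}$. By continuity, it suffices to show that $N$ uniquely minimizes $F$ at the point with $x_k=0$ and all other coordinates equal to $c$. For $A\subseteq N$ with $|A|=j$, inverting the equicorrelation matrix gives

$$F_A=\frac{c^2j}{1+(j-1)\rho}-j,\qquad F_{A\cup\{k\}}=\frac{c^2j}{(1-\rho)(1+j\rho)}-j-1 .$$

Both expressions are concave in $j\in[0,d]$. Put $U=c^2d/(1+(d-1)\rho)$ and note that $R_k^2=d\rho^2/(1+(d-1)\rho)$. The four endpoint values are

$$F_\emptyset=0,\qquad F_N=U-d,\qquad F_{\{k\}}=-1,\qquad F_{[q]}=\frac{U}{1-R_k^2}-d-1 .$$

The second is strictly the smallest when $R_k^{-2}-1<U<d-1$. This interval is nonempty because $dR_k^2>1$. Concavity then makes $N$ the unique minimizer. For $q=6$, $\rho=0.66$ and $c=1$, the inequalities read $0.67\ldots<1.37\ldots<4$. ∎

## S3. Proof of Theorem 3.1

It suffices to treat the lfsr rule, since (3.1) for the PIP rule implies (3.1) for the lfsr rule. Drop the index $n$ and define

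$$m(y)=\int e^{\langle y,\vartheta\rangle-\|\vartheta\|^2/2}\,\Pi(d\vartheta),\qquad f=\log m .$$

For every prior, $f$ is finite and convex, and

$$\mathbb E[e^{s\vartheta_k}\mid y]=e^{f(y+sv_k)-f(y)} . \tag{S.3}$$

We show that $f$ varies by only a bounded amount on $(1-\delta)tK$.

*Step 1: moving to a point where trait $k$ is not selected.* Suppose $\mathrm{lfsr}_k(y)\ge\kappa$. For every real $s$, the event $s\vartheta_k\ge0$ then has posterior probability at least $\kappa$. By (S.3),

$$f(y)\le f(y+sv_k)+\log(1/\kappa)\qquad\text{for all }s. \tag{S.4}$$

*Step 2: noisy resets.* Choose $x^1,\dots,x^J\in\mathcal O$ whose convex hull contains $(1-\delta/8)K$. This is possible because $\mathcal O$ is bounded and $0$ is interior to $K$. Each $x^j$ is reached by at most $L$ resets, where $J$ and $L$ depend only on $\Sigma$ and $\delta$.

Put $t'=(1-\delta/8)t$ and draw $y^0\sim N_q(0,\Sigma)$. For each $j$, start at $y^0$ and follow the resets leading to $x^j$, replacing each $T_{k,c}$ by

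$$y\mapsto P_ky+(t'c+\zeta)v_k$$

with a fresh $\zeta\sim N(0,1)$. This map sends the law $N_q(t'x,\Sigma)$ to $N_q(t'T_{k,c}x,\Sigma)$. The endpoint $y^j$ thus has law $N_q(t'x^j,\Sigma)$.

Just after a reset of coordinate $k$, the mean $\theta'$ satisfies $\|\theta'-P_k\theta'\|\le t'$. Under $P_k\theta'$, trait $k$ is selected with probability at most $\alpha=\Phi(-t)$. By the Neyman–Pearson lemma, under $\theta'$ it is selected with probability at most $\Phi(t'-t)=\Phi(-\delta t/8)$, which tends to zero.

Take a union bound over the at most $JL$ resets and apply (S.4) at each new point. With probability tending to one,

$$\|y^0\|\le\sqrt t,\qquad \|y^j-t'x^j\|\le\sqrt t,\qquad f(y^j)\le f(y^0)+C_0\quad(1\le j\le J),$$

where $C_0=L\log(1/\kappa)$. For each large $n$, fix one outcome with these properties. Under null consistency we may also require $\mathrm{PIP}(y^0)\le\epsilon_n$, for some sequence $\epsilon_n\to0$.

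*Step 3: convexity.* For large $t$ and every $u$,

$$\max_{1\le j\le J}\langle y^j,u\rangle\ge(1-\delta/4)\,t\,h(u)-\sqrt t\,\|u\|\ge(1-\delta/2)\,t\,h(u).$$

The convex hull of the endpoints therefore contains $K'=(1-\delta/2)tK$, and so

$$f\le f(y^0)+C_0\quad\text{on }K'. \tag{S.5}$$

Let $y\in(1-\delta)tK$. For large $t$, uniformly in $y$, we have $2y^0-y\in K'$. Hence

$$f(y)\ge2f(y^0)-f(2y^0-y)\ge f(y^0)-C_0 . \tag{S.6}$$

Also $y\pm(\delta t/2)v_k\in K'$. Equations (S.3), (S.5) and (S.6) give $\mathbb E[e^{\pm\delta t\vartheta_k/2}\mid y]\le e^{2C_0}$. This proves (a) with $C=2e^{2C_0}$. The bounds on medians and means follow from the inequalities of Markov and Jensen.

*Step 4: the omnibus probability.* Let $m_1$ be the integral defining $m$, restricted to $\vartheta\ne0$, so that $\mathrm{PIP}=m_1/m$. Put $\gamma=\delta/4$ and write $y=\gamma y^0+(1-\gamma)y'$. Since $(1-\delta)/(1-\gamma)<1-\delta/2$, we have $y'\in K'$ for large $t$, uniformly in $y\in(1-\delta)tK$. Hölder's inequality and (S.5) give

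$$m_1(y)\le m_1(y^0)^\gamma\,m(y')^{1-\gamma}\le\epsilon_n^\gamma e^{C_0}m(y^0).$$

By (S.6), $\mathrm{PIP}(y)\le\epsilon_n^\gamma e^{2C_0}\to0$. ∎

## S4. Proof of Theorem 3.2

Drop the index $n$ and take $t$ large. Constants $C$ depend only on $\Sigma$, and in particular not on $y$. Put

$$G(\vartheta)=\tfrac12\|y-\vartheta\|^2+\tau h(\vartheta),\qquad V_N=\{\vartheta:\vartheta_N=0\}.$$

Let $\vartheta^N$ minimize $G$ on $V_N$, with minimum value $G_N$.

*Step 1: posterior weights.* For $w\in V_N$,

$$\tfrac12\|w\|^2\le G(\vartheta^N+w)-G_N\le\|w\|^2+2\tau h(w). \tag{S.7}$$

The lower bound is strong convexity. For the upper bound, combine $G(\vartheta^N-w)\ge G_N$ with

$$G(\vartheta^N+w)+G(\vartheta^N-w)\le2G_N+\|w\|^2+2\tau h(w).$$

Using the upper bound on $\|w\|\le1/t$ and the lower bound everywhere, we obtain

$$C^{-1}t^{-q}e^{-G_N}\le\int_{V_N}e^{-G}\le Ce^{-G_N}. \tag{S.8}$$

For $N=[q]$ the integral means $e^{-G(0)}$. Define $S_N=\lambda^{|N|+1}-G_N$. For any $N'$, the posterior probability of component $N$ is at most $Ct^qe^{S_N-S_{N'}}$.

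*Step 2: thresholding.* Suppose $|y_k|\le t+1$ and $k\notin N$. Put $j=|N|\le q-1$ and $u=|\vartheta^N_k|$. We find $N'$ with $S_{N'}\ge S_N+\lambda$.

First suppose $tu\ge2\lambda^{j+3/2}$. By orthogonality and (S.2),

$$G(\vartheta^N)-G(P_k\vartheta^N)\ge\tfrac12\big[(y_k-\vartheta_k^N)^2-y_k^2\big]+\tau u\ge(\tau-|y_k|)u\ge tu\lambda^{-1/2}\ge2\lambda^{j+1}.$$

Since $P_k\vartheta^N\in V_{\{k\}}$, the choice $N'=\{k\}$ works.

Otherwise $tu<2\lambda^{j+3/2}\le2t$, so $u\le2$. Taking $w=-\vartheta_k^Ne_k$ in (S.7) gives $G_{N\cup\{k\}}\le G_N+Ctu$. Hence, for large $t$,

$$S_{N\cup\{k\}}-S_N\ge\lambda^{j+2}-\lambda^{j+1}-2C\lambda^{j+3/2}\ge\lambda .$$

Summing over all $N$ that omit $k$ yields

$$\sup_{y:\,|y_k|\le t+1}\mathrm{PIP}_k(y)\le Ct^qe^{-\lambda}\to0 .$$

This implies null consistency. It also shows that, for large $t$, either rule selects trait $k$ only if $|y_k|>t+1$. When $\theta_k=0$, this event has probability $2\Phi(-t-1)\le\Phi(-t)=\alpha$.

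*Step 3: detection.* Let $\hat\vartheta=\vartheta^\emptyset$ be the global minimizer of $G$. Then $G(\vartheta)\ge G_\emptyset+\frac12\|\vartheta-\hat\vartheta\|^2$ everywhere. Each weight $\exp(\lambda^{|N|+1})$ is at most $e^t$, and $\int_{V_N}e^{-\|\vartheta-\hat\vartheta\|^2/4}\le C$. Bounding the normalizing constant below by (S.8) with $N=\emptyset$, we obtain

$$\sup_y\ \Pi^*\big(\|\vartheta-\hat\vartheta\|>3\sqrt t\mid y\big)\le Ct^qe^{t-9t/4}\to0 .$$

Thus $\mathrm{lfsr}_k\to0$ uniformly over those $y$ for which $|\hat\vartheta_k|\ge\delta t/2$.

Every subgradient of the support function $h$ lies in $K$, so optimality gives $y-\hat\vartheta\in\tau K$. For large $t$ we have $\tau\le(1+\delta/2)t$.

If $y\notin(1+\delta)tK$, it follows that $\hat\vartheta\notin(\delta t/2)K$. Since $K$ contains the cube, $|\hat\vartheta_k|>\delta t/2$ for some $k$. If $|y_k|\ge(1+\delta)a_kt$, then $|\hat\vartheta_k|\ge|y_k|-\tau a_k\ge\delta t/2$. Both limits follow. ∎

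## S5. Proof of Theorem 3.3

**Lemma S2.** *For every correlation matrix, $h(u)\ge|u|_1:=\sum_k|u_k|$.*

*Proof.* We show that $\phi=h-|\cdot|_1$ is convex. Consider a line whose direction $w$ has no zero coordinate and which meets the coordinate hyperplanes at distinct points. Between these points $|\cdot|_1$ is affine, so $\phi$ is convex there.

At a crossing point $z$ with $z_k=0$, (S.2) and the convexity of $h$ give, for $s>0$,

$$h(z+sw)+h(z-sw)\ge2s|w_k|+h(z+sP_kw)+h(z-sP_kw)\ge2s|w_k|+2h(z).$$

So the slope of $h$ along the line jumps by at least $2|w_k|$ at $z$. The slope of $|\cdot|_1$ jumps by exactly that amount. Hence $\phi$ is convex on the whole line.

Such lines are dense, so by continuity $\phi$ is convex on $\mathbb R^q$. It is even and vanishes at $0$, so it is nonnegative. ∎

**Lemma S3.** *Let $q\ge2$ and $N=[q]\setminus\{k\}$. Let $K_N$ and $h_N$ be the body and norm associated with $\Sigma_{NN}$, and put $\ell=h_N(\Sigma_{Nk})$. Then $b_k\ge1+\ell$ and $a_k\ge b_k+\ell$.*

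*Proof.* The orthogonal complement of $W_N$ is spanned by $e_k$. Each $x$ decomposes as

$$x=w+\xi(x)e_k,\qquad w\in W_N,\qquad \xi(x)=x_k-\Sigma_{kN}\Sigma_{NN}^{-1}x_N .$$

Cycling through the resets $P_j=T_{j,0}$, $j\in N$, shows that $\xi(x)e_k\in K$ whenever $x\in K$. Hence $b_k=\max_K\xi$.

Identify $W_N$ with $\mathbb R^N$ through $w\mapsto w_N$. Resets of coordinates in $N$ preserve $\xi$ and act on $w$ as the resets for $\Sigma_{NN}$. Applying them to $b_ke_k$ shows that $K_N+b_ke_k\subseteq K$.

By the definition of $\ell$, some $w\in K_N$ has $w_k=\Sigma_{kN}\Sigma_{NN}^{-1}w_N=\ell$. The point $w+b_ke_k$ shows that $a_k\ge b_k+\ell$.

The point $x=-w+b_ke_k$ also lies in $K$, and $x_k=b_k-\ell$. Since $\xi(v_k)=1-R_k^2>0$,

$$b_k\ge\xi(T_{k,1}x)=b_k+(1+\ell-b_k)(1-R_k^2),$$

which forces $b_k\ge1+\ell$. ∎

*Proof of the theorem.* The case $q=1$ is immediate. For $q\ge2$, Lemma S2 applied to $\Sigma_{NN}$ gives $\ell\ge r_k-1$, and Lemma S3 gives both lower bounds. Lemma S1 gives $a_k\le q/\sqrt{\det\Sigma}$.

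Finally, $|P_ku|_1\le|u|_1-(2-r_k)|u_k|$. If $\bar r<2$, the function $|u|_1/(2-\bar r)$ therefore satisfies (S.2) and so dominates $h$. Hence $a_k=h(v_k)\le r_k/(2-\bar r)$. ∎

## S6. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $\tilde h$ be the right side of (5.1). The vector $P_ku$ has $k$th coordinate $0$ and $j$th coordinate $u_j-\rho u_k$ for $j\ne k$. Differences not involving $k$ are unchanged, so

$$\tilde h(u)-\tilde h(P_ku)=|u_k|+\frac1{1-\rho}\sum_{j\ne k}\Big[(1-\rho)|u_j|+\rho|u_j-u_k|-|u_j-\rho u_k|\Big].$$

Each bracket is nonnegative by the triangle inequality. Thus $\tilde h$ satisfies (S.2), and $h\le\tilde h$.

Suppose $\tilde h-h$ has a positive maximum over $\{\|u\|\le1\}$, attained at $u$. Choose $k$ so that $|u_k|$ is smallest among the nonzero coordinates. Then $u_j(u_j-u_k)\ge0$ for every $j$, so all the brackets vanish. With (S.2), this gives $(\tilde h-h)(P_ku)\ge(\tilde h-h)(u)>0$. But $\|P_ku\|<1$, so rescaling $P_ku$ contradicts maximality. Hence $h=\tilde h$.

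Evaluating at $v_k$ gives $a_k=1+2(q-1)\rho=2r_k-1$. Theorem 3.3 then gives $r_k\le b_k\le a_k-r_k+1=r_k$. ∎

*Proof of Theorem 5.2.* Let $A_q$ denote the value of $a_q$ for $q$ traits, so that $A_1=1$. Take $k=q$ in Lemma S3. The vector $\Sigma_{Nq}$ is $\rho$ times the last column of $\Sigma_{NN}$, so $\ell=\rho A_{q-1}$. Therefore

$$b_q\ge1+\rho A_{q-1},\qquad A_q\ge1+2\rho A_{q-1},$$

and induction gives the lower bounds. The upper bound follows from Theorem 3.3 and $\det\Sigma=(1-\rho^2)^{q-1}$. At $\rho=1/\sqrt2$ the two bounds give

$$\tfrac12\,2^{(q-1)/2}\le b_q\le a_q\le q\,2^{(q-1)/2}.$$

For $\rho<1/3$ we have $\bar r\le(1+\rho)/(1-\rho)<2$, and the last part of Theorem 3.3 gives $a_k\le(1+\rho)/(1-3\rho)$. ∎
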